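\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Bd}{\mathbb B^d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Rates for Approximating and Learning Radial Functions\\ by Deep Sigmoidal Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chui, Lin and Zhou showed that certain tree-structured sigmoidal nets, with four hidden layers and $O(n)$ polynomially bounded parameters, approximate radial functions of smoothness $r$ with an error between $(n\log n)^{-r}$ and $n^{-r}$. We prove that their nets cannot reach the lower end. For a class of activations containing the standard sigmoids, the error is at least of order $(n\log\log n)^{-r}$, and this order is exact for some activation in the class. Once subtrees may be shared, the exact order is $(n\log n)^{-r}$. The standard sigmoids attain it for every $r>0$ with two hidden layers, the least possible number. Empirical risk minimization on these nets achieves the minimax learning rate with no logarithmic factor. The construction also covers H\"older functions of several variables.

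\medskip\noindent{\bf Keywords:} Deep nets, rotation-invariance, approximation order, learning theory
\end{abstract}

\section{Introduction}

A basic task of deep learning theory is to identify which network structures can exploit which features of the data. Rotation-invariance is a good test case. A radial function $f(x)=g(|x|^2)$ on the unit ball $\Bd\subset\R^d$, $d\ge2$, is determined by a function of one variable. Nevertheless, for profiles $g$ of smoothness $r$, nets with one hidden layer of $n$ neurons (shallow nets) cannot beat the order $n^{-r/(d-1)}$ \cite{CLZ,KLM}.

Chui, Lin and Zhou \cite{CLZ} removed the dimension from this exponent by means of sigmoidal nets with a tree structure and four hidden layers. They placed the approximation error between $(n\log n)^{-r}$ and $n^{-r}$. They also placed the error of empirical risk minimization (ERM) from $m$ samples between $m^{-2r/(2r+1)}$ and $m^{-2r/(2r+1)}\log m$. Convolutional nets for radial functions were later studied in \cite{MSZ}. Logarithmic gaps of this kind have recently been closed for ReLU nets whose depth depends on $r$ \cite{Nagler}. The purpose of this paper is to find out what happens for sigmoidal nets, and which structural feature decides the matter.

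We obtain three results. First, the lower bound of \cite{CLZ} is not sharp for the nets constructed there: $\log n$ can be replaced by $\log\log n$, and in general by nothing smaller. Second, if a subtree may feed several neurons, then the order $(n\log n)^{-r}$ is attained, and two hidden layers suffice for all $r$. Third, ERM on the resulting nets is minimax optimal up to a constant.

Section 2 states these results and compares them with earlier work. Section 3 develops the approximation tools, and Section 4 proves the theorems. Three auxiliary lemmas on tree nets are proved in Section 5.

\section{Main Results}

Let $r=s+v$ with $s\in\mathbb N_0$ and $0<v\le1$. For $g:\R^D\to\R$, let $\|g\|_{C^r}$ be the largest of the uniform norms of the derivatives of order at most $s$ and the $v$-H\"older constants of those of order $s$. Let $\Psi:\R^d\to\R^D$ be a $C^\infty$ map such that $\Psi(\Bd)$ lies in $[0,1]^D$ and has an interior point. For fixed $c_0>0$, put
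$$
\cF_\Psi=\{g\circ\Psi:\ \|g\|_{C^r}\le c_0\},\qquad
\dist(\cF,\cH)=\sup_{f\in\cF}\inf_{H\in\cH}\|f-H\|_{L_\infty(\Bd)}.
$$
The radial class $\cF_{\rm rad}$ is the case $D=1$, $\Psi(x)=|x|^2$. The case $D=d$ with $\Psi$ affine gives an ordinary H\"older ball.

In \cite{CLZ}, only the H\"older constant of $g^{(s)}$ is restricted. Some normalization must be understood there, since nets with bounded parameters cannot approximate all constants. In regression with bounded outputs, the two definitions agree up to the value of $c_0$.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They do not depend on the target, the sample, or the size of the net.

\subsection{Tree nets and nets with shared subtrees}

We begin with the hypothesis of \cite{CLZ} on the activation function.

\begin{assumption}\label{A1}
The function $\phi\in C^\infty(\R)$ satisfies $|\phi|\le1$ and $|\phi'|\le1$. There is $\theta_0$ with $\phi^{(j)}(\theta_0)\ne0$ for all $j\ge0$, and $|\phi(-t)|+|1-\phi(t)|=O(1/t)$ as $t\to\infty$.
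\end{assumption}

The four examples given there, which we call the \emph{standard sigmoids}, are
$$
\frac1{1+e^{-t}},\qquad \frac{1+\tanh t}2,\qquad \frac12+\frac{\arctan t}{\pi},\qquad e^{-e^{-t}}.
$$
Let $\cT_{n,\alpha}$ consist of the tree nets
\begin{equation}\label{tree}
\sum_{j=1}^{3n+3}a_j\phi\Big(b_j+\sum_{i=1}^{s+3}a_{ji}\phi\Big(b_{ji}+\sum_{k=1}^6a_{jik}\phi\Big(b_{jik}+\sum_{l=1}^da_{jikl}\phi(w_{jikl}x_l+b_{jikl})\Big)\Big)\Big)
\end{equation}
with all parameters in $[-n^\alpha,n^\alpha]$. Up to the form of the polynomial bound, this is the class of \cite[Theorem 2]{CLZ}. That theorem gives, for large $\alpha$ and $n$,
\begin{equation}\label{old}
c(n\log n)^{-r}\le\dist(\cF_{\rm rad},\cT_{n,\alpha})\le Cn^{-r}.
\end{equation}
Each inner sum in (\ref{tree}) is used once. The next definition drops this restriction.

\begin{definition}
A node of level $0$ is a linear form $\xi\cdot x$. A node of level $l\ge1$ is a finite sum
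$$
\sum_j a_j\phi\Big(b_j+\sum_i w_{ji}H_{ji}(x)\Big),
$$
where the $H_{ji}$ are nodes of level $l-1$. Its summands are called neurons, and a node may be read by any number of neurons. A net with $L$ hidden layers has one node of level $L$, its output. Its architecture $\Gamma$ is its pattern of connections, and $|\Gamma|$ is the total number of scalar parameters $a_j,b_j,w_{ji}$ and entries of the vectors $\xi$. We write $\cH(\Gamma,B)$ for the set of outputs with all parameters in $[-B,B]$.
\end{definition}

Such a net is evaluated in $O(|\Gamma|)$ operations.

\subsection{Lower bounds for approximation by tree nets}

Our lower bound uses a regularity condition on the activation.

\begin{assumption}\label{A2}
The function $\phi$ is definable in an o-minimal expansion of the real field. Moreover, there is $\gamma$ such that, for all $y\in\R$ and $\Lambda\ge2$, some polynomial of degree at most $\Lambda^\gamma$ is within $e^{-\Lambda}$ of $\phi$ on $J_y=[\sinh(y-1),\sinh(y+1)]$.
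\end{assumption}

The standard sigmoids satisfy this assumption. All four are definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{DM}. The three built from exponentials are bounded and holomorphic on $|{\rm Im}\,z|\le1$, and are within $e^{-|t|}$ of their limits on the two half-lines. For them a constant suffices if $J_y$ misses $[-\Lambda,\Lambda]$. Otherwise $|J_y|\le C\Lambda$, and Bernstein's theorem on analytic functions gives degree $C\Lambda^2$. The arctangent is bounded on $|{\rm Im}\,z|\le1/2$ and on $|{\rm Re}\,z|\ge1/2$. Hence it is bounded on a Bernstein ellipse of fixed parameter around every $J_y$, and degree $C\Lambda$ suffices.

\begin{theorem}\label{T1}
{\rm(a)} Let Assumptions \ref{A1} and \ref{A2} hold. Fix $\alpha\ge1$ and an architecture $\Gamma$, and let $\Sigma_n$ be the set of sums of $n$ functions from $\cH(\Gamma,n^\alpha)$. Then, for all large $n$,
$$
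\dist(\cF_{\rm rad},\Sigma_n)\ge c(n\log\log n)^{-r}.
$$
In particular, $\dist(\cF_{\rm rad},\cT_{n,\alpha})\ge c(n\log\log n)^{-r}$.

{\rm(b)} For every $r>0$ there is an activation satisfying Assumptions \ref{A1} and \ref{A2} such that, for each $\alpha\ge(r+1)^2$,
$$
\dist(\cF_{\rm rad},\cT_{n,\alpha})\asymp(n\log\log n)^{-r}\qquad(n\to\infty).
$$
\end{theorem}

The lower bound in (\ref{old}), like that of Maiorov and Meir for shallow logistic nets \cite{MM}, comes from the capacity of the whole class. Our proof instead measures capacity on a short interval, where all but a few summands are close to one small linear space. Part (b) shows that the resulting bound is best possible under these assumptions, and that neither end of (\ref{old}) need be the true order. For the four standard sigmoids themselves, we do not determine the order for $\cT_{n,\alpha}$: a factor $(\log\log n)^r$ remains.

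\subsection{Optimal approximation rates with two hidden layers}

The following condition is also satisfied by the standard sigmoids, as differentiation shows.

\begin{assumption}\label{A3}
For every $j\ge1$ there is $C_j$ with $|\phi^{(j)}(t)|\le C_j(1+|t|)^{-j-1}$ on $\R$.
\end{assumption}

Let $\Gamma_p$ be the architecture with two hidden layers given by
\begin{equation}\label{shared}
H(x)=\sum_{i=1}^p\sum_{j=1}^p a_{ij}\phi\Big(b_{ij}+\sum_{l=1}^{D+2}w_{ijl}S_{il}(x)\Big),\qquad
S_{il}(x)=\sum_{k=1}^pa'_{ilk}\phi(w'_{ilk}\,\xi_k\cdot x+b'_{ilk}).
\end{equation}
Each shallow net $S_{il}$ is shared by $p$ neurons, and $|\Gamma_p|=(4D+10)p^2+dp$.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold.

{\rm(a)} Suppose that Assumption \ref{A3} holds and $\alpha\ge(D+1)(r+3)$. Then, for all large $p$ and $n=|\Gamma_p|$,
\begin{equation}\label{upper}
\dist(\cF_\Psi,\cH(\Gamma_p,n^\alpha))\le C^*(n\log n)^{-r/D},
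\end{equation}
where $C^*$ depends only on $\phi,r,c_0,D$.

{\rm(b)} Without Assumption \ref{A3}, the same bound holds for some architectures $\Gamma'_p$ with four hidden layers and $n=|\Gamma'_p|\asymp p^2$. Here $\alpha$ and $C^*$ are suitable constants that may also depend on $d$.

{\rm(c)} Fix $L$ and $\alpha\ge1$. Every architecture $\Gamma$ with $L$ hidden layers and $n=|\Gamma|$ satisfies
$$
\dist(\cF_\Psi,\cH(\Gamma,n^\alpha))\ge c(n\log n)^{-r/D}.
$$
\end{theorem}

Part (c) is the entropy argument of \cite{CLZ}, included to show that (a) and (b) are sharp. For radial functions, (a) improves the upper bound in (\ref{old}) by the factor $(\log n)^r$ with half as many layers. It allows $\alpha=2r+6$, whereas the exponent in \cite{CLZ} grows factorially in $r$. The constant $C^*$ is independent of $d$, although the threshold for $p$ is not.

By the shallow lower bound $n^{-r/(d-1)}$ of \cite[Theorem 1]{CLZ}, the depth in (a) cannot be reduced. (Our normalization does not affect that bound, because polynomials of fixed degree are limits of shallow nets of fixed size.) Our parameter count does rely on sharing the sums $S_{il}$. If only outputs of neurons may be shared, one passes each $S_{il}$ through the approximate identity (\ref{ident}) below. This gives the same rate for an ordinary feedforward net with three hidden layers and $O(n)$ prescribed connections.

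We now compare with the closest work. The logarithmic gain was obtained for ReLU nets by Shen, Yang and Zhang \cite{SYZ} when $r\le1$, and with bounded weights by Ou and B\"olcskei \cite{OB} when $r=D=1$. Specially designed activations give it for $r\le1$, on cubes \cite{LSYZ} and for axially symmetric functions on spheres \cite{CYZ}. Nagler \cite{Nagler} proved it for ReLU nets and all $r,D$, at a depth depending on $r$ and $D$. For ReLU nets the depth must grow with $r$; see \cite{LWWZ}. For smooth activations, Liu, Wang, Wu and Zhang \cite{LWWZ} obtained the uniform rate $n^{-r/D}$ with six hidden layers.

Thus the new point in Theorem \ref{T2} is that the sharp order holds for the standard sigmoids and all $r,D$ at a single depth, which is minimal for radial functions. The nets in \cite{LWWZ,Nagler} are fully connected, and \cite{Nagler} also treats growing depth and parameters bounded by one. Our nets have a fixed sparse pattern and polynomially bounded parameters, as in \cite{CLZ}.

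\subsection{Optimal learning rates for empirical risk minimization}

Let $(x_i,y_i)_{i=1}^m$, $m\ge2$, be independent samples from a distribution $\rho$ on $\Bd\times[-M,M]$. Write $f_\rho(x)=E[y|x]$ and $\mathcal E(f)=E(f(x)-y)^2$, and let $\pi_M$ be truncation to $[-M,M]$. Put
$$
p=\Big\lceil\big(m^{D/(2r+D)}/\log m\big)^{1/2}\Big\rceil .
$$
Let $\cH$ be the corresponding class of nets from Theorem \ref{T2}(a) or (b), and let $\hat f$ be a measurable minimizer of $\sum_i(f(x_i)-y_i)^2$ over the compact set $\cH$.

\begin{theorem}\label{T3}
Under the hypotheses of Theorem \ref{T2}(a) or (b), respectively, let $f_\rho\in\cF_\Psi$ and $0<\delta<1$. With probability at least $1-\delta$,
\begin{equation}\label{learn}
\mathcal E(\pi_M\hat f)-\mathcal E(f_\rho)\le C\Big(m^{-\frac{2r}{2r+D}}+\frac{\log(2/\delta)}m\Big),
\end{equation}
where $C$ is independent of $\rho$, $m$ and $\delta$. Moreover,
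$$
\sup_{\rho:\,f_\rho\in\cF_\Psi}E\big[\mathcal E(\pi_M\hat f)-\mathcal E(f_\rho)\big]\asymp m^{-\frac{2r}{2r+D}},
$$
and the lower estimate holds for every estimator.
\end{theorem}

For $D=1$, this removes the factor $\log m$ from \cite[Theorem 3]{CLZ} and makes the confidence term additive. The rate for smooth activations in \cite{LWWZ} also carries a factor $\log m$. The principle that entropy-optimal approximation yields rates free of logarithms was used in \cite{LSYZ,Nagler,OB}.

\section{Signed Expansions and Shallow Building Blocks}

The construction rests on an expansion of H\"older functions in which only the signs of the terms depend on the target. We apply it on about $\log n$ cells at once. Each term then carries a string of about $\log n$ signs, and terms with the same string share a subtree. This grouping is in the spirit of Lupanov's synthesis of Boolean circuits \cite{Lupanov}, and it replaces the bit extraction of \cite{Nagler,SYZ}.

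\subsection{Signed expansions of smooth functions}

For an integer $q>D$, call $\kappa\in C^q(\R^D)$ a \emph{$q$-kernel} if $\int\kappa=1$ and its derivatives of orders $0,\dots,q$ are $O((1+|z|)^{-D-1})$. Put
$$
\|u\|_{j,\lambda}=\max_{|\gamma|\le j}\lambda^{-|\gamma|}\|\partial^\gamma u\|_{L_\infty(\R^D)}.
$$
Fix a $C^\infty$ function $\vartheta$ supported in $[-2,2]^D$ and equal to $1$ on $[-1,1]^D$. The first lemma is a quasi-interpolation estimate of the kind studied in \cite{MS}.

\begin{lemma}\label{Lsample}
Let $\kappa$ be a $q$-kernel, $\lambda,\mu\ge1$, and $u\in C^\infty(\R^D)$ with $\|u\|_{3q,\lambda}\le1$. There are coefficients $|c_i|\le C\mu^{-D}$ such that
$$
\Big|u(t)-\sum_{i\in\mathbb Z^D,\ |i|_\infty\le2\lambda\mu^2}c_i\,\kappa(\lambda\mu t-i/\mu)\Big|\le C\mu^{-q},\qquad t\in[-1,1]^D.
$$
Here $C$ depends only on $\kappa,q,D$.
\end{lemma}

\noindent{\bf Proof.} Put $w=\lambda\mu$, $Kh(t)=\int h(t-y/w)\kappa(y)\,dy$ and $Th=\vartheta\cdot(h-Kh)$. We have
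$$
|h(t)-h(t-y/w)|\le C\|h\|_{1,\lambda}\min\{1,|y|/\mu\}\le C\|h\|_{1,\lambda}(|y|/\mu)^{1/2},
$$
and $\int|y|^{1/2}|\kappa(y)|\,dy<\infty$. Since $K$ commutes with differentiation, Leibniz' rule gives
$$
\|Th\|_{j,\lambda}\le C\mu^{-1/2}\|h\|_{j+1,\lambda}\qquad(j<3q).
$$
Now take $h=\sum_{j=0}^{2q-1}T^j(\vartheta u)$. It is supported in $[-2,2]^D$, and $\|h\|_{q,\lambda}\le C$. On $[-1,1]^D$,
$$
Kh=h-Th=u-T^{2q}(\vartheta u)=u+O(\mu^{-q}).
$$

For fixed $t$ we have $Kh(t)=\int F$, where $F(y)=h(y/w)\kappa(wt-y)$. This function has compact support, and its derivatives of order at most $q$ have $L_1$ norms at most $C$. Hence $|\widehat F(\xi)|\le C|\xi|^{-q}$. As $q>D$, Poisson summation gives
$$
\Big|\mu^{-D}\sum_iF(i/\mu)-\int F\Big|\le\sum_{j\ne0}|\widehat F(2\pi\mu j)|\le C\mu^{-q}.
$$
Take $c_i=\mu^{-D}h(i/(\mu w))$. $\Box$

\begin{proposition}\label{Psign}
Let $\kappa$ be a $q$-kernel with $q\ge4r+4$, and let $N=2^J$, $J\in\mathbb N_0$. There are $R\le CN^D$ triples $(a_\nu,w_\nu,b_\nu)$ with $|a_\nu|\le C$, $1\le w_\nu\le N$ and $b_\nu\in[-2N,2N]^D$ having the following property. For every $g$ with $\|g\|_{C^r}\le1$ there are signs $\beta_\nu\in\{\pm1\}$ such that
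$$
\Big|g(t)-\sum_{\nu=1}^R\beta_\nu a_\nu\kappa(w_\nu t+b_\nu)\Big|\le CN^{-r},\qquad t\in[-1,1]^D.
$$
\end{proposition}

\noindent{\bf Proof.} The Littlewood--Paley decomposition and Bernstein's inequality give $g=\sum_{l\ge0}g_l$ with $\|g_l\|_{3q,2^l}\le C2^{-lr}$. The terms with $l>J$ contribute at most $CN^{-r}$.

For $l=J-j$, $0\le j\le J$, apply Lemma \ref{Lsample} to $g_l$ with $\lambda=2^l$ and $\mu=2^{j/4}$. The error is at most $C2^{-lr}2^{-jq/4}\le CN^{-r}2^{-j}$. There are at most $(5N)^D2^{-jD/2}$ terms, with coefficients in $[-A_l,A_l]$, where $A_l=C2^{-lr}\mu^{-D}$.

Every number in $[-A_l,A_l]$ is within $A_l2^{-qj-1}$ of a sum $A_l\sum_{k=1}^{qj+1}\pm2^{-k}$. Replace each coefficient by such a sum, and count each summand as a separate term. Since $\sum_i|\kappa(z-i/\mu)|\le C\mu^D$ for all $z$, the additional error is again at most $CN^{-r}2^{-j}$.

Now only the signs depend on $g$. The errors add up to at most $CN^{-r}$, and
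$$
R\le(5N)^D\sum_{j\ge0}(qj+1)2^{-jD/2}\le CN^D.
$$
The bounds on $w_\nu$ and $b_\nu$ follow from $\lambda\mu\le N$. $\Box$

\medskip
A suitable kernel can be made from the activation.

\begin{lemma}\label{Lkernel}
Under Assumptions \ref{A1} and \ref{A3}, there are $\theta,a\in\R$ such that $\kappa(z)=a\,\phi^{(D)}(|z|^2+\theta)$ is a $q$-kernel on $\R^D$ for every $q>D$.
\end{lemma}

\noindent{\bf Proof.} Each derivative of $\kappa$ is a linear combination of terms $z^\gamma\phi^{(D+j)}(|z|^2+\theta)$ with $|\gamma|\le j$. These are $O((1+|z|)^{-2D-2})$. It remains to show that $I(\theta)=\int_{\R^D}\phi^{(D)}(|z|^2+\theta)\,dz$ is not identically zero. Polar coordinates in $\R^{2D}$ and integration by parts give
$$
\int_{\R^D}I(\theta+|z|^2)\,dz=\frac{\pi^D}{(D-1)!}\int_0^\infty t^{D-1}\phi^{(D)}(t+\theta)\,dt=(-1)^{D-1}\pi^D(1-\phi(\theta)).
$$
All integrals converge absolutely, and the last expression is nonzero for large negative $\theta$. $\Box$

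\subsection{Shallow nets for very smooth functions}

The shared subtrees need high accuracy, but only on very smooth functions. A crude estimate is therefore enough; see \cite{FW} for finer results on shallow sigmoidal nets.

\begin{proposition}\label{Pshallow}
Let $\phi'$ be a $q$-kernel on $\R$. For large $p$ there are unit vectors $\xi_1,\dots,\xi_p\in\R^d$ with the following property. If $V\in C^\infty(\R^d)$ has derivatives of orders $0,\dots,q+d$ bounded by $1$ on $[-\pi,\pi]^d$, then
$$
\Big|V(x)-\sum_{k=1}^pa_k\phi(w_k\,\xi_k\cdot x+b_k)\Big|\le Cp^{-q/(d+3)},\qquad x\in\Bd,
$$
for some parameters bounded by $Cp^{(q+1)/(d+3)}$.
\end{proposition}

\noindent{\bf Proof.} Multiply $V$ by a smooth cutoff that equals $1$ on $\Bd$ and is supported in $(-\pi,\pi)^d$. The Fourier coefficients of the product are $O((1+|j|)^{-q-d})$. Discarding the frequencies $|j|>\mu$ costs $C\mu^{-q}$.

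Each remaining real Fourier mode is $\cos(|j|t)$ or $\sin(|j|t)$, where $t=\xi\cdot x\in[-1,1]$ for a unit vector $\xi$. Apply Lemma \ref{Lsample} to it in one variable, with kernel $\phi'$ and $\lambda=\mu$. Altogether we obtain at most $C\mu^{d+3}$ terms and error $C\mu^{-q}$. Each coefficient is at most $C/\mu$ in absolute value, and these absolute values sum to at most $C\mu^2$. The inner parameters are at most $2\mu^2$.

Replace $\phi'(z)$ by $(\phi(z+\eta)-\phi(z))/\eta$ with $\eta=\mu^{-q-2}$. This costs another $C\mu^{-q}$ and leaves parameters bounded by $C\mu^{q+1}$. Choose $\mu=cp^{1/(d+3)}$ with $c$ small. $\Box$

\subsection{Changing the activation}

To dispense with Assumption \ref{A3}, we imitate the spline
$$
\psi_Q(z)=\frac1{Q!}\sum_{i=0}^Q(-1)^i\binom Qi(z-i)_+^Q,\qquad Q\ge2.
$$
This is the distribution function of a sum of $Q$ independent uniform variables on $[0,1]$. It is $1$-Lipschitz, belongs to $C^{Q-1}$, and is constant on each side of $[0,Q]$. We use finite differences of $\phi$, as in \cite{Mhaskar}, and the approximate identity
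\begin{equation}\label{ident}
\iota_A(z)=\frac{A}{\phi'(\theta_0)}\big(\phi(\theta_0+z/A)-\phi(\theta_0)\big)=z+O(z^2/A),\qquad |z|\le A.
\end{equation}

\begin{proposition}\label{Pswap}
Under Assumption \ref{A1}, for each $Q$ there is an architecture with one input and two hidden layers that, for every $B\ge2$, approximates $\psi_Q$ within $1/B$ on $[-B,B]$ using parameters bounded by $B^C$.
\end{proposition}

\noindent{\bf Proof.} By scaling, it suffices to approximate $z_+^Q$ on $[-1,1]$ within $O(\eps)$, for small $\eps$, with parameters bounded by $\eps^{-C}$. Let $A=\eps^{-Q-1}$ and
$$
G(z)=\frac{\eps^{-Q}}{\phi^{(Q)}(\theta_0)}\sum_{i=0}^Q(-1)^{Q-i}\binom Qi\,\phi\big(\theta_0+i\eps z+A(\phi(A^3z)-1)\big).
$$
If $z\ge1/A$, then $A(\phi(A^3z)-1)=O(1/A)$. The finite difference formula gives $G(z)=z^Q+O(\eps)+O(\eps^{-Q}/A)$.

If $z\le-1/A$, each outer argument is $-A+O(1)$, so $G(z)=O(\eps^{-Q}/A)$.

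If $|z|\le1/A$, the outer arguments differ from one another by $O(\eps/A)$. Since the coefficients sum to zero and $\phi$ is $1$-Lipschitz, $G(z)=O(\eps^{1-Q}/A)$.

In all cases $G(z)=z_+^Q+O(\eps)$. Replacing $i\eps z$ by $i\eps\,\iota_A(z)$ costs $O(\eps)$ and gives the required net. $\Box$

\section{Proofs of Main Results}

We use two standard facts. First, let $\tau_1,\dots,\tau_N\in\R^D$ have mutual distances at least $h\in(0,1]$. For any signs $\beta_i$, a sum of disjointly supported bumps gives a function $g$ with
\begin{equation}\label{bump}
\|g\|_{C^r}\le c_0,\qquad g(\tau_i)=c\,\beta_ih^r\quad(1\le i\le N);
\end{equation}
compare \cite[Lemma 7]{CLZ}. Second, let $\|g\|_{C^r}\le c_0$, $k\ge1$ and $i\in\mathbb Z^D$. Let $T_i$ be the Taylor polynomial of degree $s$ of $u\mapsto g((i+u)/k)$ at $0$. Its coefficients are bounded by $C$, and
\begin{equation}\label{local}
g((i+u)/k)=T_i(u)+k^{-r}g_i(u)\quad\text{on }[-1,1]^D,\qquad\|g_i\|_{C^r}\le C.
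\end{equation}
Indeed, take $g_i$ to be $k^r\vartheta$ times the Taylor remainder.

\subsection{Proof of Theorem \ref{T1}}

We need three lemmas, which are proved in Section 5. In the first two, $\phi,\Gamma,\alpha$ are as in part (a), $n$ is large, $\Lambda=\log n$ and $\eps=n^{-2r-2}$. Nets are regarded as functions of $t\in[1/2,1]$ through $x=(t,0,\dots,0)$. We divide $[1/2,1]$ into $W$ equal intervals, called windows.

\begin{lemma}\label{Lwindow}
There are integers $1\le b\le C$ and $1\le K\le\Lambda^C$, independent of $W$, and for each window $I$ a linear space $V_I$ of dimension $K$, with the following property. Every $F\in\cH(\Gamma,n^\alpha)$ is uniformly within $\eps$ of an element of $V_I$ on $I$, except for at most $b$ windows $I$.
\end{lemma}

\begin{lemma}\label{Lcount}
There is an integer $\ell\le CK\log\Lambda$, independent of $W$, with the following property. For any points $t_1,\dots,t_\ell$ in a window $I$, there are signs $\beta_1,\dots,\beta_\ell$ such that $\min_i\beta_iG(t_i)\le K\eps$ for every function
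\begin{equation}\label{G}
G=u+F_1+\dots+F_K,\qquad u\in V_I,\quad F_j\in\cH(\Gamma,n^\alpha).
\end{equation}
\end{lemma}

The third lemma stores a dictionary in a single function, an idea due to Maiorov and Pinkus \cite{MP}. Here the function is entire and is used only on a compact interval.

\begin{lemma}\label{Lentire}
Let $\tau=\lceil r\rceil+6$ and $k_j=4^{\tau^j}$, $j\ge0$. There is an entire function $\Phi$, real on $\R$, with the following property. For each $k=k_j$, every $g:\R\to\R$ with $\|g\|_{C^r}\le1$ is within $C(k\log k)^{-r}$ on $[-1,1]$ of a linear combination of at most $Ck$ functions of the forms $\Phi(wu+b)$ and $e^{wu+b}$, where $|w|+|b|\le1$. The coefficients are bounded by $\exp(Ck^{2\tau+1})$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{T1}(a).} Take $W=\lceil bn/K\rceil$ and $N=W\ell$. Since $K\le n$ for large $n$, we have $N\le Cn\log\log n$. Let $t_1,\dots,t_N$ be the midpoints of $N$ equal subintervals of $[1/2,1]$. Each window contains $\ell$ of them, to which we assign the signs from Lemma \ref{Lcount}. The numbers $t_i^2$ are $1/(2N)$-separated. By (\ref{bump}), some $f\in\cF_{\rm rad}$ takes the value $c\beta_iN^{-r}$ at $(t_i,0,\dots,0)$ for all $i$.

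Let $H=F_1+\dots+F_n\in\Sigma_n$. By Lemma \ref{Lwindow} and averaging, some window $I$ is exceptional for at most $bn/W\le K$ summands. On $I$, therefore, $H$ is within $n\eps$ of a function of the form (\ref{G}), padded with zero summands if necessary. Lemma \ref{Lcount} gives a point $t_i\in I$ with $\beta_iH(t_i)\le2n\eps$. Hence
$$
\|f-H\|_{L_\infty(\Bd)}\ge cN^{-r}-2n^{-2r-1}\ge c'(n\log\log n)^{-r}.
$$
Finally, the summands in (\ref{tree}) have a fixed architecture, for which $\cT_{n,\alpha}\subset\Sigma_{3n+3}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T1}(b).} By part (a), only the upper bound remains.

{\it Step 1: The activation.} Let $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$, and $\zeta(t)=e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ in between. Let $E_1,\dots,E_4$ be the functions $\Phi(t),e^t,t,t^2$, each multiplied by $\zeta(t+2)\zeta(2-t)$. Put
$$
\phi_*(t)=\zeta(t-18)+c_*\sum_{i=1}^4E_i(t-4i),\qquad\phi(t)=\phi_*(t/A),
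$$
with $c_*>0$ so small and $A$ so large that $|\phi|,|\phi'|\le1$. Then $\phi_*=0$ on $(-\infty,0]$, $\phi_*=1$ on $[19,\infty)$, and
\begin{equation}\label{pieces}
\phi_*(4i+u)=c_*E_i(u),\qquad|u|\le1.
\end{equation}
Assumption \ref{A1} holds with $\theta_0=8A$, and $\phi$ is definable in $\R_{\rm an,exp}$. Like $\zeta$, it satisfies the Gevrey bounds $|\phi^{(j)}|\le C^{j+1}(j!)^2$. Jackson's theorem then gives error $C\exp(-c\sqrt N)$ with polynomials of degree $N$ on any fixed compact interval. Since $\phi$ is constant on $J_y$ for large $|y|$, Assumption \ref{A2} holds.

{\it Step 2: The profile.} Let $k$ be the largest $k_j$ with $k_j^{2\tau+2}\le\log n$. As $k_{j+1}=k_j^\tau$, we have $\log k\ge c\log\log n$ and $\exp(Ck^{2\tau+1})=n^{o(1)}$. Put $W=\lfloor c'n/k\rfloor$ with $c'$ small, and
$$
X_i(t)=\phi_*(19(Wt-i+1))-\phi_*(19(Wt-i)),\qquad0\le i\le W.
$$
These functions sum to $1$ on $[0,1]$. Moreover, $|X_i|\le2$, and $X_i(t)=0$ unless $|Wt-i|<1$.

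Use (\ref{local}) with $W$ in place of $k$ and $u=Wt-i$. Approximate $g_i$ by Lemma \ref{Lentire}. Replace $T_i(u)$ by $T_i((e^{\eta u}-1)/\eta)$ with $\eta=n^{-r-1}$. This costs $C\eta$ and gives $s+1$ exponentials with coefficients at most $Cn^{s(r+1)}$. By (\ref{pieces}), the profile $g$ is now within
$$
C(Wk\log k)^{-r}+Cn^{-r-1}\le C(n\log\log n)^{-r}
$$
on $[0,1]$ of a linear combination of at most $C(W+1)k\le n$ products $X_i(t)Y(t)$. Here $Y(t)=\phi_*(wt+b)$ with $|w|,|b|\le Cn$.

{\it Step 3: The tree.} Since $|X_i\pm Y|\le3$, (\ref{pieces}) gives the exact identities
\begin{align*}
X_iY&=\frac9{4c_*}\Big[\phi_*\Big(16+\frac{X_i+Y}3\Big)-\phi_*\Big(16+\frac{X_i-Y}3\Big)\Big],\\
|x|^2&=\frac1{c_*}\phi_*\Big(12+\frac1{c_*}\sum_{l=1}^d\phi_*(16+x_l)\Big),\qquad x\in\Bd.
\end{align*}
Substituting $t=|x|^2$ produces a net of the form (\ref{tree}), whose four sums have at most $2n$, $3$, $1$ and $d$ nonzero terms. Its parameters are at most $C(n+n^{s(r+1)})\le n^{(r+1)^2}$ for large $n$. $\Box$

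\subsection{Proof of Theorem \ref{T2}}

\noindent{\bf Proof of (a).} In this proof $C$ depends only on $\phi,r,c_0,D$. Constants implied by $O(\cdot)$, and the threshold for $p$, may also depend on $d$ and $\Psi$. Let $f=g\circ\Psi\in\cF_\Psi$.

{\it Step 1: Dividing into logarithmically many cells.} Let $k$ be the largest integer with $2^{(k+1)^D}\le\sqrt p$, so that $k^D\asymp\log p$. Put $I=\{0,\dots,k\}^D$ and $y=k\Psi(x)$. Fix a smooth $\chi\ge0$, supported in $[-3/4,3/4]^D$, whose integer translates sum to $1$. For $x\in\Bd$ we have $\sum_{i\in I}\chi(y-i)=1$, and (\ref{local}) gives
$$
f=V+k^{-r}\sum_{i\in I}\chi(y-i)g_i(y-i),\qquad V=\sum_{i\in I}\chi(y-i)T_i(y-i).
$$
Note that $|V|\le C$.

{\it Step 2: Using each term on many cells.} Take $\kappa$ from Lemma \ref{Lkernel}, viewed as a kernel of order $\lceil4r\rceil+4+D$. Let $N$ be a power of two, to be chosen. Apply Proposition \ref{Psign} to each $g_i$, absorbing the bound on $\|g_i\|_{C^r}$ into the $a_\nu$. The triples $(a_\nu,w_\nu,b_\nu)$ are the same for all $i$. Denote the signs by $\beta_{\nu,i}$, and put $\beta_\nu=(\beta_{\nu,i})_{i\in I}$.

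Let $\omega:\R\to[-1,1]$ be smooth and $2$-periodic, with $\omega(z)=z$ for $|z|\le3/4$. We apply it to vectors coordinatewise. For $\sigma\in\{0,1\}^D$ and $\beta\in\{\pm1\}^I$, define
$$
U_\sigma=\omega(y-\sigma),\qquad P_{\sigma,\beta}=\sum_{i\in I,\ i\equiv\sigma\ ({\rm mod}\ 2)}\beta_i\chi(y-i).
$$
Then $|P_{\sigma,\beta}|\le1$. If $i\equiv\sigma$ and $\chi(y-i)\ne0$, then $U_\sigma=y-i$. Exchanging the sums over $i$ and $\nu$ therefore yields
\begin{equation}\label{fold}
\Big|f-V-k^{-r}\sum_\sigma\sum_{\nu=1}^Ra_\nu P_{\sigma,\beta_\nu}\,\kappa(w_\nu U_\sigma+b_\nu)\Big|\le C(kN)^{-r}\quad\text{on }\Bd.
\end{equation}

{\it Step 3: The second hidden layer.} Up to a factor bounded by $C$, each term of the double sum equals $P\phi^{(D)}(z)$, where $P=P_{\sigma,\beta_\nu}$ and
$$
z=w_\nu^2|U_\sigma|^2+2w_\nu b_\nu\cdot U_\sigma+|b_\nu|^2+\theta.
$$
The term $V$ has the same form, with $P=V$, any $\sigma$, and a constant $z$ at which $\phi^{(D)}\ne0$.

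Write $\Delta_h\phi(z)=\phi(z+h)-\phi(z)$ and $\eps=p^{-2r-3}$. We have
\begin{equation}\label{diff}
\eps^{-D}\Delta_\eps^{D-1}\Delta_{\eps P}\phi(z)=P\int_{[0,1]^D}\phi^{(D)}\big(z+\eps(t_1+\dots+t_{D-1}+Pt_D)\big)\,dt,
\end{equation}
which is within $C\eps$ of $P\phi^{(D)}(z)$. The left side of (\ref{diff}) consists of $2D$ neurons with outer coefficients at most $C\eps^{-D}$. Their arguments are affine functions, with coefficients at most $CN^2$, of the vector
$$
Z=(U_\sigma,\,|U_\sigma|^2,\,P)\in\R^{D+2}.
$$
In total there are $2D(2^DR+1)\le C'N^D$ neurons. Let $N$ be the largest power of two with $C'N^D\le p^2/2$. Then $N^D\ge p^2/C$ and $N\le p^2$. Using (\ref{diff}) for all terms costs at most $Cp^2\eps=Cp^{-2r-1}$.

{\it Step 4: Sharing.} There are $2^{|I|}\le\sqrt p$ strings $\beta$, so at most $2^D\sqrt p+1$ different vector functions $Z$ occur. Divide the neurons that read a given $Z$ into blocks of size $p$, with at most one incomplete block. The total number of blocks is at most $p/2+2^D\sqrt p+1\le p$. Assign one index $i$ in (\ref{shared}) to each block, and set unused parameters to zero.

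{\it Step 5: The first hidden layer.} Put $E=2r+7+D(2r+3)$ and $q=\lceil(d+3)(E+1)\rceil$. Every component of every $Z$ is a smooth function of $x$. Its derivatives of order at most $q+d$ are $O(k^{q+d})$ on $[-\pi,\pi]^d$, uniformly in $f$. Proposition \ref{Pshallow} approximates it by a net $S_{il}$, with common directions $\xi_1,\dots,\xi_p$. For large $p$, the error and the parameters are bounded, respectively, by
$$
O(k^{q+d}p^{-E-1})\le p^{-E}\qquad\text{and}\qquad O(k^{q+d}p^{E+1+2/(d+3)})\le p^{E+2}.
$$
Since $\phi$ is $1$-Lipschitz, this replacement changes the output by at most
$$
Cp^2\cdot\eps^{-D}\cdot p^4\cdot p^{-E}=Cp^{-2r-1}.
$$

All parameters of the resulting net are at most $p^{E+2}$. This is at most $n^\alpha$, because $n\ge p^2$ and $E+2\le2(D+1)(r+3)$. For $p\ge d$ we also have $n\le Cp^2$, so $(kN)^D\ge n\log n/C$. The total error $C(kN)^{-r}+Cp^{-2r-1}$ therefore satisfies (\ref{upper}). $\Box$

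\medskip
\noindent{\bf Proof of (b).} The preceding proof uses only the limits of $\phi$ at $\pm\infty$, its Lipschitz bound, and continuous derivatives satisfying Assumption \ref{A3} for $j\le q+D$. It thus applies to the activation $\psi_Q$ with $Q=q+D+1$. In the resulting net, all parameters and all arguments of neurons are bounded by $p^C$.

Replace each occurrence of $\psi_Q$ by the net of Proposition \ref{Pswap}, with $B=p^{C'}$ and $C'$ large. The replacements in the first layer change the arguments in the second by at most $p^C/B\le1$, so these remain in $[-B,B]$. Since $\psi_Q$ is $1$-Lipschitz, the output changes by at most $p^C/B\le p^{-2r-1}$. The depth doubles, the size is multiplied by at most a constant, and the parameters remain polynomially bounded. $\Box$

\medskip
\noindent{\bf Proof of (c).} Put $B=n^\alpha$. Every node is bounded by $nB$ on $\Bd$. If each parameter moves by at most $\eta$ within $[-B,B]$, the largest change $e_l$ of a node of level $l$ satisfies
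$$
e_0\le n\eta,\qquad e_l\le3n^3B^2\max\{\eta,e_{l-1}\}.
$$
A grid in parameter space then bounds the uniform covering numbers:
\begin{equation}\label{cover}
\log\mathcal N(\eps,\cH(\Gamma,n^\alpha))\le Cn\log(2n/\eps),\qquad0<\eps\le1.
\end{equation}
The set $\Psi(\Bd)$ contains $N$ points with mutual distances at least $cN^{-1/D}$. By (\ref{bump}), $\cF_\Psi$ contains $2^N$ functions with mutual distances greater than $4\eps$, where $\eps=c'N^{-r/D}\le1$. If $\dist(\cF_\Psi,\cH(\Gamma,n^\alpha))<\eps$, they require distinct elements of an $\eps$-cover of $\cH(\Gamma,n^\alpha)$. Then (\ref{cover}) gives $N\le Cn\log(nN)$. This is false for $N=\lceil C'n\log n\rceil$ with $C'$ large. $\Box$

\subsection{Proof of Theorem \ref{T3}}

We may assume that $m$ is large, since the excess error never exceeds $4M^2$. The choice of $p$ gives $n\log n\asymp n\log m\asymp m^{D/(2r+D)}$. By Theorem \ref{T2}, some $h\in\cH$ satisfies $\|h-f_\rho\|_\infty\le Cm^{-r/(2r+D)}\le M$.

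For $|f|\le2M$, let $X_f=(f(x)-y)^2-(f_\rho(x)-y)^2$, and let $\overline X_f$ be its sample mean. Then
$$
EX_f=\mathcal E(f)-\mathcal E(f_\rho)=E(f-f_\rho)^2,\qquad|X_f|\le9M^2,\qquad EX_f^2\le25M^2EX_f.
$$
By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{bern}
|\overline X_f-EX_f|\le\tfrac12EX_f+Cu/m.
\end{equation}
By (\ref{cover}), $\pi_M\cH$ has a $1/m$-cover $\mathcal G$ by functions bounded by $M$, with $\log|\mathcal G|\le Cn\log m$. Take $u=\log(2(|\mathcal G|+1)/\delta)$. With probability at least $1-\delta$, (\ref{bern}) holds for $h$ and all elements of $\mathcal G$. It then holds for all of $\pi_M\cH$, with a larger $C$.

Truncation does not increase the empirical error, so $\overline X_{\pi_M\hat f}\le\overline X_h$. Consequently
$$
EX_{\pi_M\hat f}\le2\overline X_h+Cu/m\le3EX_h+Cu/m.
$$
This is (\ref{learn}), and integration over $\delta$ gives the upper bound in expectation.

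For the lower bound, take $N=\lceil m^{D/(2r+D)}\rceil$. Let $x$ be uniform on $N$ points whose images under $\Psi$ are $cN^{-1/D}$-separated. Let $y\in\{\pm M\}$ have conditional mean $\beta_ia$ at the $i$-th point, where $a=c'N^{-r/D}\le M/2$. By (\ref{bump}), every sign vector $\beta$ is admissible. If two sign vectors differ in one place, the Kullback--Leibler divergence between the laws of the samples is at most $Cma^2/N\le C$. Assouad's lemma \cite[Theorem 2.12]{Tsybakov} shows that, for some $\beta$, any given estimator gets an expected number at least $cN$ of the signs wrong. Each wrong sign costs at least $a^2/N$. The expected excess error is thus at least $ca^2\ge c''m^{-2r/(2r+D)}$. $\Box$

\section{Proofs of the Auxiliary Lemmas}

We start with an observation about $F\in\cH(\Gamma,n^\alpha)$ for fixed $\Gamma$. The arguments of its neurons are bounded by $n^C$. Suppose that, in each neuron, $\phi$ is replaced by a function within $\eta$ of $\phi$ on the $1/2$-neighbourhood of the original argument. Since $\phi$ is $1$-Lipschitz, induction over the layers shows that all arguments and the output change by at most $n^C\eta$, provided that $n^C\eta\le1/2$. We fix $\eta=n^{-C'}$ so that this change is at most $\eps$. By Assumption \ref{A2}, accuracy $\eta$ is attained on each $J_y$ by a polynomial of degree at most $\Lambda^C$.

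\medskip
\noindent{\bf Proof of Lemma \ref{Lwindow}.} Let $z(t)$ be the argument of a neuron and $Y(t)=\operatorname{arsinh}z(t)$, so that $|Y|\le C\Lambda$. The function $Y'=z'/\sqrt{1+z^2}$ is definable jointly in $t$ and the parameters, and hence so is $Y''$. In an o-minimal structure, the members of a definable family of subsets of $\R$ have a uniformly bounded number of connected components \cite[Chapter 3]{vdD}. Apply this to the sets $\{t:Y''(t)>0\}$. We obtain at most $C$ points, including $1/2$ and $1$, between consecutive ones of which the function $Y$ of every neuron is convex or concave.

Call a window $I$ exceptional if the closed concentric interval $3I$ contains one of these points. There are at most $b\le C$ such windows. On any other window, convexity or concavity on $3I$ gives $|Y'|\le C\Lambda/|I|$ on $I$.

Divide each window into $\lceil2C\Lambda\rceil$ equal cells. On a cell of a nonexceptional window, each $Y$ stays within $1/2$ of some number $y$. Since $\sinh'\ge1$, the $1/2$-neighbourhood of the corresponding range of $z$ lies in $J_y$. In each neuron, replace $\phi$ by its polynomial approximant on that $J_y$. By the observation above, $F$ is within $\eps$ on the cell of a polynomial in $t$. Its degree is at most $\Lambda^C$, since the depth is fixed.

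Let $V_I$ be the space of piecewise polynomials with this degree bound on the cells of $I$. It does not depend on $F$, and its dimension $K\le\Lambda^C$ does not depend on $I$ or $W$. $\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{Lcount}.} The interval $[-n^C-1,n^C+1]$ is covered by $C\Lambda$ intervals $J_y$. Hence $\phi$ is within $\eta$ there of a piecewise polynomial $\tilde\phi$ with at most $C\Lambda$ pieces of degree at most $\Lambda^C$. Replacing $\phi$ by $\tilde\phi$ in (\ref{G}) gives a function $\tilde G$ with $|G-\tilde G|\le K\eps$. It depends on $X\le CK$ real variables: the parameters of the $F_j$ and the coordinates of $u$.

We count the sign vectors of $(\tilde G(t_i))_{i\le\ell}$ layer by layer, following \cite{BMM}. By Warren's theorem \cite{Warren}, in the form given in \cite{GJ}, any $S$ polynomials of degree at most $\Delta\ge1$ in $X$ variables take at most $(8e\Delta S)^X$ sign vectors in $\{-1,0,1\}^S$.

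Suppose that we have specified which piece of $\tilde\phi$ is used at every $t_i$ by every neuron below a given layer. The arguments in that layer are then polynomials of degree at most $\Lambda^C$ in the variables. The pieces they use are determined by comparison with the breakpoints of $\tilde\phi$, that is, by the signs of at most $CK\ell\Lambda$ such polynomials. Once all pieces are specified, the values $\tilde G(t_i)$ are also polynomials of degree at most $\Lambda^C$. As the depth is fixed and $K\le\Lambda^C$, at most $(\ell\Lambda^C)^{CK}$ sign vectors occur.

Take $\ell=\lceil C'K\log\Lambda\rceil$. For large $n$, the logarithm of this count is at most $CK\log\Lambda$, with $C$ independent of $C'$. If $C'$ is large, the count is less than $2^\ell$, so some $\beta\in\{\pm1\}^\ell$ is missed. Then $\min_i\beta_i\tilde G(t_i)\le0$ for every $\tilde G$, which proves the lemma. $\Box$

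\medskip
\noindent{\bf Proof of Lemma \ref{Lentire}.}

{\it Step 1: A dictionary.} Let $k=k_j$. Apply Proposition \ref{Psign} with $D=1$, a Gaussian kernel, and a power of two $N\asymp k\log k$. Divide its terms into at most $Ck$ blocks of at most $\log_2k$ terms each. Taking all signed sums within each block gives $S\le Ck^2$ functions $h_1,\dots,h_S$, with $|h_i|+|h_i'|\le Ck^2$. Every $g$ in the lemma is within $C(k\log k)^{-r}$ on $[-1,1]$ of a sum of at most $Ck$ of them.

{\it Step 2: Storing the dictionary.} Place rescaled copies of the functions $h_i|_{[-1,1]}$ on subintervals of $[-1,1]$ of length $1/S$, separated by gaps of length $1/S$. Interpolate linearly across the gaps and extend by constants at the ends. The result has Lipschitz constant at most $Ck^4$. Jackson's theorem gives a polynomial $P_j$ of degree at most $k^\tau=k_{j+1}$ such that, on $[-1,1]$,
$$
|P_j|\le Ck^2,\qquad|P_j\circ A_i-h_i|\le Ck^{4-\tau}\le Ck^{-r-2}.
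$$
Here $A_i$ is the affine map of $[-1,1]$ onto the $i$-th subinterval. Put
$$
\eps_j=\exp(-k_{j+1}^2),\qquad\Phi=\sum_{j\ge0}\eps_jP_j.
$$
The Bernstein--Walsh bound $|P_j(z)|\le Ck_j^2(2|z|+1)^{k_{j+1}}$ shows that $\Phi$ is entire.

{\it Step 3: Reading the dictionary.} In $\eps_j^{-1}\Phi$, the terms with index above $j$ sum to $O(k^{-r-2})$ on $[-1,1]$. Those with index below $j$ form a polynomial of degree at most $k$, bounded there by $C\eps_j^{-1}=C\exp(k^{2\tau})$. Hence $g$ is within $C(k\log k)^{-r}+Ck^{-r-1}$ of
$$
\eps_j^{-1}\sum_i\Phi\circ A_i+Q,
$$
where the sum has at most $Ck$ terms and $Q$ is a polynomial of degree at most $k$. Since $|Q|\le Ck\exp(k^{2\tau})$ on $[-1,1]$, its coefficients are bounded by $\exp(Ck^{2\tau})$.

Replace $Q(u)$ by $Q((e^{\eta u}-1)/\eta)$, now with $\eta=\exp(-C'k^{2\tau})$ and $C'$ large. This costs at most $k^{-r-1}$. The new function is a linear combination of $e^{i\eta u}$, $0\le i\le k$, where $k\eta\le1$. Its coefficients are at most $\exp(Ck^{2\tau})(2/\eta)^k\le\exp(Ck^{2\tau+1})$. $\Box$

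\begin{thebibliography}{99}\small

\bibitem{BMM} P. L. Bartlett, V. Maiorov, R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, Neural Comput., 10 (1998), 2159--2173.

\bibitem{CYZ} H. Chen, Q. Ye, S. Zhang, Sharp neural network approximation on spheres: axial symmetry, width, and parameter bounds, arXiv:2612.26860, 2026.

\bibitem{CLZ} C. K. Chui, S. B. Lin, D. X. Zhou, Deep neural networks for rotation-invariance approximation and learning, arXiv:1904.01814, 2019.

\bibitem{vdD} L. van den Dries, Tame Topology and O-minimal Structures, Cambridge Univ. Press, 1998.

\bibitem{DM} L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math., 85 (1994), 19--56.

\bibitem{FW} Z. Fu, Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797, 2026.

\bibitem{GJ} P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn., 18 (1995), 131--148.

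\bibitem{KLM} V. N. Konovalov, D. Leviatan, V. E. Maiorov, Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions, J. Approx. Theory, 152 (2008), 20--51.

\bibitem{LSYZ} B. Li, Z. Shen, H. Yang, S. Zhang, Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression, arXiv:2609.25710, 2026.

\bibitem{LWWZ} Y. Liu, Z. Wang, L. Wu, S. Zhang, Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations, arXiv:2602.19691, 2026.

\bibitem{Lupanov} O. B. Lupanov, A method of circuit synthesis, Izv. VUZ Radiofizika, 1 (1958), 120--140.

\bibitem{MM} V. E. Maiorov, R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, Adv. Comput. Math., 13 (2000), 79--103.

\bibitem{MP} V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, Neurocomputing, 25 (1999), 81--91.

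\bibitem{MSZ} T. Mao, Z. Shi, D. X. Zhou, Theory of deep convolutional neural networks III: approximating radial functions, arXiv:2107.00896, 2021.

\bibitem{MS} V. Maz'ya, G. Schmidt, Approximate Approximations, Amer. Math. Soc., 2007.

\bibitem{Mhaskar} H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput., 8 (1996), 164--177.

\bibitem{Nagler} T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, arXiv:2610.22693, 2026.

\bibitem{OB} W. Ou, H. B\"olcskei, Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression, arXiv:2410.06378, 2024.

\bibitem{SYZ} Z. Shen, H. Yang, S. Zhang, Optimal approximation rate of ReLU networks in terms of width and depth, J. Math. Pures Appl., 157 (2022), 101--135.

\bibitem{Tsybakov} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

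\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc., 133 (1968), 167--178.

\end{thebibliography}
\end{document}
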